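# On the enumeration of non-dominated paths, assignments and cuts with imprecise weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** When costs are given as intervals, non-dominated spanning trees can be enumerated in polynomial time per tree. We determine what happens for the other classical network problems. Our main result is that the $N$ non-dominated assignments, or unit-capacity flows, of a graph with $n$ vertices can be enumerated in time $n^{O(\log N)}$ times a polynomial in the input size. This is almost optimal: no output-polynomial algorithm exists unless FPT = W[1], and the exponent cannot be $o(\log N/\log\log N)$ under the Exponential Time Hypothesis. We also show that non-dominated $s$–$t$ paths with non-negative weights can be enumerated with polynomial delay. For $s$–$t$ cuts, and for perfect matchings in general graphs, even the existence of a third non-dominated solution cannot be decided in polynomial time unless P = NP.

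## 1 Introduction

A combinatorial optimisation problem with interval costs usually has no single best solution. One can select a solution with a robustness criterion (see the book [9]), or return every solution that the available information does not rule out. These solutions are called non-dominated, weak or possibly optimal. They may be exponentially many, so the time needed to list them has to be measured against their number $N$.

Davot, Destercke and Savourey [3] studied this enumeration problem for spanning trees, building on the tests of Yaman et al. [18] for possible and necessary edges. Their work was later extended to matroids [4]. In this paper, we consider the basic problems that are not matroids: shortest paths, assignments, flows, cuts and matchings.

Earlier work shows why the usual methods do not apply to these problems.

- Branching on arbitrary edges requires deciding whether an edge belongs to a non-dominated solution. This is NP-complete for paths, assignments and cuts [10].
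- Pivoting methods for linear programs with interval objective, which go back to Steuer [17], visit bases. A single assignment can have exponentially many bases.
- Moving from a flow to its neighbours includes, when the upper bounds are large, listing the negative cycles of a graph. Khachiyan et al. [11] proved that this cannot be done in output-polynomial time unless P = NP.

To our knowledge, the output-sensitive complexity of all these problems was open. Table 1 gives our results. The main ones are Theorems 2 and 4, which show that assignments and unit-capacity flows have quasi-polynomial complexity and determine the exponent up to a factor $\log\log N$, assuming the Exponential Time Hypothesis (ETH).

**Table 1.** Enumeration of the $N$ non-dominated solutions of an instance $I$ with $n$ vertices and $m$ edges.

| Solutions | Complexity | Reference |
|---|---|---|
| Spanning trees | polynomial time per solution | [3], see Remark 1 |
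| $s$–$t$ paths, non-negative weights | delay $O(n(m+n\log n))$ | Theorem 1 |
| Assignments, unit-capacity flows | total time $n^{O(\log N)}\lvert I\rvert^{O(1)}$ | Theorem 2 |
| | not output-polynomial unless FPT = W[1]; no exponent $o(\log N/\log\log N)$ under ETH | Theorem 4 |
| $s$–$t$ cuts, general perfect matchings, integer flows with capacities at most 2 | not output-polynomial unless P = NP | Theorem 5 |

Section 2 fixes the notation, and Section 3 gives two general lemmas. Section 4 presents the algorithms, and Section 5 the lower bounds.

## 2 Notations and problem description

### 2.1 Graphs

**Paths.** A graph has $n$ vertices and $m$ edges, called arcs if it is directed. We allow parallel edges but no loops. Paths and cycles are simple, and we identify them with their sets of edges. The subpath of $P$ from $a$ to $b$ is $P[a,b]$. The weight $c(A)$ of a set $A$ of edges is the sum of the weights of its elements. A weight function is *conservative* if no cycle has negative weight, and a *zero cycle* is a cycle of weight $0$. Logarithms are in base 2.

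**Flows.** Let $G$ be a directed graph with an integer supply $b(v)$ at each vertex. A *unit-capacity flow*, or simply a *flow*, is a set of arcs in which the out-degree of each vertex $v$ minus its in-degree is $b(v)$. It is a *circulation* if $b=0$. An *assignment* is a perfect matching of a bipartite graph. Assignments are flows: orient the edges from left to right and use supplies $1$ and $-1$.

The *residual graph* $G_Y$ of a flow $Y$ is obtained by reversing the arcs of $Y$, which keep their names. A weight function $R$ on $G$ corresponds to the weight function $c$ on $G_Y$ obtained by changing signs on $Y$. We use the following standard facts [1]. A set $X$ is a flow if and only if the symmetric difference $X\triangle Y$ is a union of arc-disjoint cycles of $G_Y$, and then
$$R(X)-R(Y)=c(X\triangle Y).$$
In particular, $Y$ has minimum weight if and only if $c$ is conservative.

### 2.2 Imprecise weights and problem description

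We use the terminology of [3]. An *imprecise weighted graph* $(G,\Omega)$ gives each edge $e$ an interval $[\underline\omega_e,\overline\omega_e]$. In the input, the bounds are integers. A *realization* $R$ picks a weight in each interval.

Fix a family of sets of edges, called *solutions*. A solution is *optimal under $R$* if it minimises $R$ in this family. A solution $Y$ *dominates* a solution $X$ if $R(Y)<R(X)$ for every realization $R$. We want to enumerate the set $\mathcal N(G,\Omega)$ of non-dominated solutions, and we write $N=|\mathcal N(G,\Omega)|$.

Let $|I|$ be the size of the input. An algorithm is *output-polynomial* if its total time is polynomial in $|I|$ and $N$. Its *delay* is the longest time during which it runs without producing an output.

## 3 Preliminary results

For a solution $X$, let $R_X$ be the realization that takes the lower bounds on $X$ and the upper bounds elsewhere. The first lemma is well known (see [18, 9]).

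**Lemma 1.** *A solution $X$ is non-dominated if and only if it is optimal under $R_X$, and if and only if it is optimal under some realization. Every dominated solution is dominated by a non-dominated one.*

*Proof.* For every $Y$, the realization $R_X$ maximises $R(Y)-R(X)$. So $Y$ dominates $X$ if and only if $R_X(Y)<R_X(X)$, which gives the first equivalence. A solution that is optimal under some realization is non-dominated by definition, which gives the second. Finally, a dominated $X$ is dominated by every solution that is optimal under $R_X$. □

We now order the non-dominated solutions by opening the intervals one at a time. Number the edges $e_1,\dots,e_m$. For real $\theta\in[0,m]$, let $\Omega_\theta$ give $e_j$ the interval
$$[\underline\omega_{e_j},\ \underline\omega_{e_j}+\rho_j(\overline\omega_{e_j}-\underline\omega_{e_j})],\qquad \rho_j=\min\{1,\max\{0,\theta-j+1\}\}.$$
Thus $\Omega_0$ has the single realization $\underline\omega$, and $\Omega_m=\Omega$.

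**Definition 1.** *The* birth time *of $X\in\mathcal N(G,\Omega)$ is the least $\theta$ such that $X\in\mathcal N(G,\Omega_\theta)$.*

The least value exists because, by Lemma 1, this is a closed condition on $\theta$.

**Lemma 2.** *Let $Z$ have birth time $\theta>0$. Let $i=\lceil\theta\rceil$, let $e=e_i$, and let $R$ be the realization $R_Z$ of $\Omega_\theta$.*

*(a) We have $e\notin Z$ and $R(e)>\underline\omega_e$, and some solution containing $e$ is optimal under $R$.*

*(b) A solution that contains $e$ and is optimal under a realization of $\Omega_\theta$ has birth time at most $i-1$.*

*Proof.* (a) For $\theta'\in[i-1,\theta)$, let $R'$ be the realization $R_Z$ of $\Omega_{\theta'}$. It agrees with $R$ outside $e$. The solution $Z$ is optimal under $R$ but not under $R'$. Hence $e\notin Z$ and $\underline\omega_e\le R'(e)<R(e)$, and every solution that is better than $Z$ under $R'$ contains $e$. As there are finitely many solutions, one of them is better than $Z$ for values $\theta'$ arbitrarily close to $\theta$. It is optimal under $R$.

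(b) Such a solution remains optimal when the weight of $e$ is lowered to $\underline\omega_e$. This gives a realization of $\Omega_{i-1}$. □

**Remark 1.** For spanning trees, Lemma 2 and the symmetric exchange property show that every tree with positive birth time is one swap away from a tree born earlier. The minimum spanning trees under $\underline\omega$ are also connected by swaps. A search through swaps therefore takes polynomial time per tree, which is the conclusion of [3].

We do not use the swapping lemma of that paper [3, Lemma 2], which fails as stated. Give $ab$ and $ac$ the interval $[0,10]$, give $bc$ weight $5$, and give $ad$ and $bd$ weight $1$. The tree $\{ab,bc,bd\}$ is non-dominated, and $ac$ is in the core of the cut around $a$. However, $\{ac,bc,bd\}$ is dominated by $\{ac,ad,bd\}$.

## 4 Enumerating algorithms

### 4.1 Paths

In this subsection, the solutions are the $s$–$t$ paths of a directed graph, where $s\ne t$, and $\underline\omega\ge0$. We may assume that every vertex is reachable from $s$. Let $d(a,b)$ be the distance from $a$ to $b$ under $\overline\omega$. Although it is hard to decide whether an arc lies on a non-dominated path, we show that it is easy to decide whether a prefix does.

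**Lemma 3.** *An $s$–$t$ path $P$ is non-dominated if and only if $\underline\omega(P[a,b])\le d(a,b)$ whenever $a$ precedes $b$ on $P$.*

*Proof.* If $P$ is shortest under $R_P$, then so are its subpaths, and the inequalities follow from $R_P\le\overline\omega$.

Conversely, let $\varphi(a)=\underline\omega(P[s,a])$ for $a$ on $P$. The vertices of $P$ cut any $s$–$t$ path into pieces, each of which is an arc of $P$ or contains no arc of $P$. Under $R_P$, a piece from $a$ to $b$ weighs at least $\varphi(b)-\varphi(a)$. This follows from the hypothesis if $a$ precedes $b$, and from non-negativity otherwise. Summing over the pieces shows that $P$ is shortest. □

Let $Q$ be a path starting at $s$. The *deadline* of a vertex $x$ is
$$D_Q(x)=\min_{a\in V(Q)}\big(\underline\omega(Q[s,a])+d(a,x)\big).$$
An $s$–$t$ path $P$ with prefix $Q$ is *$Q$-punctual* if $\underline\omega(P[s,x])\le D_Q(x)$ for every $x\in V(P)\setminus V(Q)$.

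**Lemma 4.** *Let $Q$ be a proper prefix of a non-dominated path, and let $g$ be an arc leaving its last vertex. Then $Q+g$ is a prefix of a non-dominated path if and only if it is a prefix of a $Q$-punctual path.*

*Proof.* By Lemma 3, a non-dominated path with prefix $Q$ is $Q$-punctual.

Conversely, let $P$ minimise $\underline\omega$ among the $Q$-punctual paths with prefix $Q+g$. Toward a contradiction, suppose that $\underline\omega(P[a,b])>d(a,b)$ for some $a$ preceding $b$. The hypothesis on $Q$ and punctuality imply $a\notin V(Q)$. Let $U$ be a shortest $a$–$b$ path under $\overline\omega$. Every vertex $x$ of $U$ satisfies
$$\underline\omega(P[s,a])+\underline\omega(U[a,x])\le\underline\omega(P[s,a])+d(a,x)<\underline\omega(P[s,b])-d(x,b)\le D_Q(b)-d(x,b)\le D_Q(x).$$
In particular $x\notin V(Q)$, since the vertices of $Q$ have deadlines at most $\underline\omega(P[s,a])$.

Replace $P[a,b]$ by $U$. The resulting walk starts with $Q+g$, never returns to $Q$, meets the deadlines and is lighter than $P$. Removing closed subwalks preserves these properties, which contradicts the choice of $P$. So $P$ is non-dominated by Lemma 3. □

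For $x\notin V(Q)$, let $\lambda_Q(x)$ be the latest time at which one can start from $x$ and travel to $t$ in $G-V(Q)$ while meeting all deadlines, including that of $x$. The travel times are given by $\underline\omega$, and $\lambda_Q(x)=-\infty$ if there is no such path.

These values are computed by Dijkstra's algorithm run backwards from $t$. Start with $\lambda_Q(t)=D_Q(t)$, always settle the largest label, and let an arc $xy$ offer the label $\min\{D_Q(x),\lambda_Q(y)-\underline\omega_{xy}\}$ to $x$. This is correct because the offer is non-decreasing in $\lambda_Q(y)$ and never exceeds it.

We can now use backtracking in the manner of Read and Tarjan [16].

> **Algorithm 1: paths**
>
> **Data:** A prefix $Q$ of a non-dominated path, ending at $v$ (initially the single vertex $s$).
>
> **Result:** All non-dominated paths with prefix $Q$.
>
> 1. If $v=t$, output $Q$ and return.
> 2. Compute $D_Q$ and $\lambda_Q$.
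> 3. List the arcs $g=vx$ with $x\notin V(Q)$ and $\underline\omega(Q+g)\le\lambda_Q(x)$.
> 4. For each listed arc $g$, call paths$(Q+g)$.

**Theorem 1.** *If all weights are non-negative, the non-dominated $s$–$t$ paths of a directed or undirected graph can be enumerated with a delay of $O(n(m+n\log n))$ arithmetic operations, storing $O(m+n)$ numbers.*

*Proof.* By Lemma 4, the calls of Algorithm 1 correspond exactly to the prefixes of non-dominated paths. So at most $n$ calls begin between two outputs. Each call runs Dijkstra's algorithm twice and then keeps only its list of arcs. The lists of the active calls are disjoint.

Lemma 3 holds for undirected graphs with the same proof. We can therefore replace each edge by two opposite arcs. □

### 4.2 Finding a new flow

In this subsection and the next, the solutions are flows and the weights have arbitrary signs. We are given a set $\mathcal L\subseteq\mathcal N(G,\Omega)$ of *known* flows, and we look for a non-dominated flow that is not known.

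The earliest unknown flow turns out to come from a known flow by rerouting one arc along a path $P$. We try to reveal $P$ by lowering weights greedily. The danger is that lowering other arcs may later prevent us from lowering those of $P$. We show that only $O(\log|\mathcal L|)$ subpaths of $P$ need protection, and that they lie on cycles that can be read from $\mathcal L$.

**The greedy procedure.** Let $Y\in\mathcal L$, and let $e=e_i\in Y$ go from $s$ to $t$ in $G$. Let $H=G_Y-e$. Each arc $g$ of $H$ gets the interval $[\underline c(g),\overline c(g)]$ that it has in $\Omega_{i-1}$, multiplied by $-1$ if $g\in Y$. Every $s$–$t$ path $P$ of $H$ defines a flow
$$Y\circ P=Y\triangle(P\cup\{e\}).$$
We call the path $P$ *known* if $Y\circ P\in\mathcal L$.

For a realization $c$ of $H$ and a set $A$ of arcs, let $c{\downarrow}A$ be equal to $\underline c$ on $A$ and to $c$ elsewhere. Given a path $Q$ starting at $s$ and a conservative $c$, a vertex $x$ is *reached* if some shortest $s$–$x$ path under $c$ has prefix $Q$.

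> **Algorithm 2: complete**
>
> **Data:** The graph $H$, a path $Q$ starting at $s$, and a set $J$ of protected arcs.
>
> **Result:** An $s$–$t$ path with prefix $Q$, or nothing.
>
> 1. Set $c\leftarrow\overline c{\downarrow}Q$ and mark the arcs of $Q$. If $c{\downarrow}J$ is not conservative, return nothing.
> 2. While some unmarked arc has a tail that is reached under $c$:
>    - let $g$ be such an arc with the smallest number, and mark it;
>    - lower $c(g)$ to the least value in its interval for which $c{\downarrow}J$ is conservative.
> 3. If $t$ is reached under $c$, return a shortest $s$–$t$ path with prefix $Q$. Otherwise, return nothing.

Note that the next arc is chosen using $c$ alone, while the amount by which it is lowered is computed from $c{\downarrow}J$.

Algorithm 2 runs in polynomial time. The function $c$ is always conservative, since $c\ge c{\downarrow}J$. The reached vertices are found by computing distances from $s$, checking that $Q$ is shortest, and searching from the end of $Q$ along shortest-path arcs while avoiding the rest of $Q$. The new value of $c(g)$ is $\underline c(g)$ if $g\in J$. Otherwise it is $\max\{\underline c(g),-\delta\}$, where $\delta$ is the distance from the head of $g$ to its tail under $c{\downarrow}J$. All weights remain integers within their intervals.

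**The earliest unknown flow.** For the rest of this subsection, assume that $\mathcal L$ contains all flows born at time $0$, and that $\mathcal L\neq\mathcal N(G,\Omega)$. Let $Z\in\mathcal N(G,\Omega)\setminus\mathcal L$ have minimum birth time $\theta>0$. Then *every flow born before $\theta$ is known.* Take $i$, $e$ and $R$ as in Lemma 2, and let $\gamma=R(e)>\underline\omega_e$.

By Lemma 2(a), some flow containing $e$ is optimal under $R$. It differs from $Z$ by arc-disjoint zero cycles of $G_Z$. Applying only the cycle through $e$ to $Z$ gives a flow $Y$ that contains $e$ and is optimal under $R$. By Lemma 2(b), $Y$ is known. We fix this $Y$ and the corresponding graph $H$. Then $Z=Y\circ P$ for an unknown $s$–$t$ path $P$ of $H$.

**Definition 2.** *A realization $c$ of $H$ is* valid *if it is conservative and every $s$–$t$ path weighs at least $\gamma$.*

Together with the weight $\gamma$ for $e$, a realization $c$ of $H$ corresponds to a realization of $\Omega_\theta$. Validity means exactly that $Y$ is optimal under this realization. In that case, $Y\circ P'$ is also optimal for every $s$–$t$ path $P'$ of weight $\gamma$.

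The realization $R$ corresponds to $\overline c{\downarrow}P$. Therefore
$$\overline c{\downarrow}P\ \text{ is valid},\qquad \underline c(P)=\gamma. \tag{1}$$

Let $Q$ be the shortest non-empty prefix of $P$ that is not a prefix of a known path. It exists because $P$ itself has this property.

**Lemma 5.** *Let $c$ be valid.*

*(a) If $K$ is a union of arc-disjoint zero cycles of $H$, then $Y\triangle K$ is known.*

*(b) Let $P'$ be an $s$–$t$ path of weight $\gamma$. If some arc $g\in P'$ has $c(g)>\underline c(g)$ and lies on no zero cycle of $H$, then $P'$ is known.*

*Proof.* (a) The flow $Y\triangle K$ contains $e$ and is optimal under a realization of $\Omega_\theta$. By Lemma 2(b), it is born before $\theta$.

(b) Lower both $c(g)$ and the weight $\gamma$ of $e$ by a small $\eta>0$. Both weights stay in their intervals, and $H$ still has no negative cycle. Every $s$–$t$ path now weighs at least $\gamma-\eta$, with equality for $P'$. So $Y\circ P'$ is optimal under a realization of $\Omega_{\theta'}$ for some $\theta'<\theta$. □

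We first study the *ideal run* complete$(H,Q,P)$, in which the whole unknown path is protected.

**Lemma 6.** *The ideal run ends with a valid realization $c^*$ that equals $\underline c$ on $P$. It returns a path $P'$ such that $Y\circ P'$ is non-dominated and not known.*

*Proof.* We show that $c{\downarrow}P$ remains valid. It is valid at the start by (1), and processing an arc of $P$ does not change it.

Toward a contradiction, suppose that validity is first lost while processing an arc $g\notin P$, going from $x$ to $y$. Let $c$ be the realization just before this step. Obtain $c'$ from $c{\downarrow}P$ by lowering $g$ to the least value that preserves validity. The algorithm lowers $g$ further without creating a negative cycle. Hence, under $c'$:

- we have $c'(g)>\underline c(g)$;
- the arc $g$ lies on no zero cycle;
- some $s$–$t$ path $P_1$ through $g$ has weight $\gamma$.

Both $P$ and $P_1$ are shortest $s$–$t$ paths under $c'$.

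We claim that some shortest $s$–$x$ path under $c'$ has prefix $Q$. Take any shortest $s$–$x$ path $A$ under $c'$, and let $b$ be its last vertex on $P$. We may assume $A[s,b]=P[s,b]$. If $P[s,b]$ contains $Q$, we are done. Otherwise, $A$ has no arc of $P\setminus Q$. It does not contain $g$ either, since $g$ leaves $x$. So $c(A)=c'(A)$. As $c'\le c$, every shortest $s$–$x$ path under $c$ is then also shortest under $c'$. One of these paths has prefix $Q$, because $x$ is reached under $c$. This proves the claim.

Let $A$ be a path given by the claim. The walk made of $A$, $g$ and $P_1[y,t]$ has weight $\gamma$ under $c'$. Suppose that $P_1[y,t]$ meets $A$. Then the walk has a closed subwalk through $g$. By validity, this subwalk has non-negative weight, and the remaining $s$–$t$ walk weighs at least $\gamma$. So the subwalk has weight $0$, and $g$ lies on a zero cycle, which is false.

The walk is therefore a path. It is known by Lemma 5(b), and it has prefix $Q$. This contradicts the definition of $Q$. Thus $c{\downarrow}P$ is valid throughout the run.

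Next, we show that every arc of $P$ is marked at the end. Otherwise, let $x$ be the tail of the first unmarked arc of $P$. The path $P[s,x]$ contains $Q$, and it has the same weight under $c$ and $c{\downarrow}P$. It is shortest under $c{\downarrow}P$, hence also under $c\ge c{\downarrow}P$. So $x$ is reached, and the loop could not have stopped.

The final realization thus satisfies $c^*=c^*{\downarrow}P$, and it is valid. The path $P$ shows that $t$ is reached. The returned path $P'$ has weight $\gamma$, so $Y\circ P'$ is non-dominated. It has prefix $Q$, so it is not known. □

We now identify the part of $P$ whose protection matters. Let $\pi(x)$ be the distance from $s$ to $x$ under $c^*$. An arc $xy$ is *tight* if $\pi(x)$ is finite and $\pi(y)=\pi(x)+c^*(xy)$. The arcs of $P$ are tight, and so are the arcs of every zero cycle that meets $P$.

**Definition 3.** *A* chord *is a path of tight arcs from a vertex $b$ of $P$ to an earlier vertex $a$ of $P$, with no inner vertex on $P$. Its* span *is $P[a,b]$. We write $J^*$ for the union of the spans of all chords.*

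A chord and its span form a zero cycle under $c^*$.

**Lemma 7.** *The run* complete$(H,Q,J^*)$ *is identical to the ideal run.*

*Proof.* First, every zero cycle $K$ of $c^*$ satisfies $K\cap P\subseteq J^*$. Indeed, let $f\in K\cap P$. After traversing $f$, the cycle has to come back to the tail of $f$. So, among its successive visits to $V(P)$, there is a step from a vertex after $f$ to a vertex before $f$. This step is a chord whose span contains $f$.

We now argue by induction on the steps. Both runs start from the same $c$. Neither stops at line 1, because $c{\downarrow}J^*\ge c{\downarrow}P$. If the runs agree so far, they select the same arc $g$. By the same inequality, the run with $J^*$ lowers $g$ at least as far as the ideal run does. If the ideal run lowers $g$ to $\underline c(g)$, the two values agree.

Otherwise $g\notin P$, and after this step of the ideal run, $g$ lies on a zero cycle $K$ of $c{\downarrow}P$. In later steps, $c{\downarrow}P$ can only decrease and it stays conservative. So $K$ is a zero cycle of $c^*$, and $K\cap P\subseteq J^*$. Hence $K$ has the same weight under $c{\downarrow}J^*$ as under $c{\downarrow}P$. It prevents the run with $J^*$ from lowering $g$ further. □

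It remains to show that $J^*$ can be guessed. Let $\mathcal J(Y,e)$ be the family of the sets obtained as follows.

1. Choose $X\in\mathcal L$ such that $X\triangle Y$ is a union of at most $\log|\mathcal L|$ vertex-disjoint cycles of $H$.
2. Choose one subpath of each of these cycles, and take the union.

The choice $X=Y$ gives the empty set. A subpath of a cycle is determined by its ends, so
$$|\mathcal J(Y,e)|\le|\mathcal L|\,n^{2\log|\mathcal L|}. \tag{2}$$

**Lemma 8.** *The set $J^*$ is the union of two members of $\mathcal J(Y,e)$.*

*Proof.* Take a smallest family of chords $B_1,\dots,B_k$ whose spans $P[a_j,b_j]$ cover $J^*$. No span contains another, so we can number them with $a_1<\dots<a_k$ and $b_1<\dots<b_k$ along $P$. We also have $b_j<a_{j+2}$, as otherwise $B_{j+1}$ could be omitted.

No two of these chords share an inner vertex. Suppose that $B_j$ and $B_{j'}$ do, with $j<j'$. Following $B_{j'}$ to a common inner vertex and then following $B_j$ gives a tight walk from $b_{j'}$ to $a_j$ with no inner vertex on $P$. This walk contains a chord that could replace both.

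Consequently, the zero cycles $B_j\cup P[a_j,b_j]$ with $j$ odd are pairwise vertex-disjoint. Let $r$ be their number. By Lemma 5(a), each of their $2^r$ subfamilies gives a known flow, and these flows are distinct. So $r\le\log|\mathcal L|$. The known flow given by the whole family now shows that the union of the odd spans belongs to $\mathcal J(Y,e)$. The same argument applies to the even spans. □

### 4.3 The enumerating algorithm for flows

Let $\mathcal Q(Y,e)$ be the set of the paths of $H$ starting at $s$ that consist of one arc, or of a prefix of a known path followed by one arc. It has at most $m(n|\mathcal L|+1)$ elements. For the pair $(Y,e)$ fixed above, it contains $Q$.

> **Algorithm 3: next_flow**
>
> **Data:** $(G,\Omega)$, the supplies, and a set $\mathcal L\subseteq\mathcal N(G,\Omega)$.
>
> **Result:** A flow of $\mathcal N(G,\Omega)\setminus\mathcal L$, or "done" if there is none.
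>
> 1. List the flows that are optimal under $\underline\omega$. As soon as one is not in $\mathcal L$, return it.
> 2. For all $Y\in\mathcal L$, $e\in Y$, $Q\in\mathcal Q(Y,e)$ and $J_1,J_2\in\mathcal J(Y,e)$:
>    - build $H$ and call complete$(H,Q,J_1\cup J_2)$;
>    - if it returns a path $P'$, let $X=Y\circ P'$, and return $X$ if $X\notin\mathcal L$ and $X$ is optimal under $R_X$.
> 3. Return "done".

**Theorem 2.** *Algorithm 3 is correct, and it takes time $|\mathcal L|^4n^{4\log|\mathcal L|}\,|I|^{O(1)}$ when $\mathcal L\ne\varnothing$. Hence, for all $1\le K\le N$, one can list $K$ non-dominated unit-capacity flows in time $n^{O(\log K)}|I|^{O(1)}$, and the complete enumeration takes time $n^{O(\log N)}|I|^{O(1)}$. In particular, this holds for assignments.*

*Proof.* Every returned flow is new, and it is non-dominated by Lemma 1. Suppose that $\mathcal L\ne\mathcal N(G,\Omega)$ and that line 1 returns nothing. Then $\mathcal L$ contains all flows born at time $0$, so Section 4.2 applies. By Lemma 8, line 2 includes the call complete$(H,Q,J^*)$. By Lemmas 7 and 6, this call yields a new non-dominated flow. Note that the algorithm never needs the values $\theta$ and $\gamma$.

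The listing in line 1 has polynomial delay: decide on the arcs one at a time, and use a minimum-cost flow computation to discard the branches that contain no optimal flow. It stops after at most $|\mathcal L|+1$ flows. By (2), line 2 makes $O(m^2n\,|\mathcal L|^4n^{4\log|\mathcal L|})$ iterations, each taking polynomial time.

To enumerate, start from $\mathcal L=\varnothing$ and call Algorithm 3 repeatedly. The stated bounds follow from $K\le n^{\log K}$ for $n\ge2$. □

## 5 Lower bounds

In this section we use some fractional weights, which become integers after scaling. A single number $a$ stands for the interval $[a,a]$.

### 5.1 Assignments

Algorithm 3 spends its time guessing where a new flow enters and leaves $O(\log N)$ known cycles. We show that this choice can encode a hard problem.

An instance of *2-CSP* has variables over a finite domain $\Sigma$ and $k$ constraints. Each constraint specifies the allowed pairs of values of two variables. Deciding satisfiability is W[1]-hard with parameter $k$, by the direct reduction from Clique [5]. We also use the following result.

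**Theorem 3 (Marx [13]; see also [8, Theorem 1.4]).** *Under ETH, no algorithm decides 2-CSP in time $f(k)\,|\Sigma|^{o(k/\log k)}$ with $f$ computable.*

Take an instance with $\Sigma=\{0,\dots,w\}$, where $w\ge1$. We build a directed graph whose solutions are its circulations. As in Grid Tiling with $\le$ [14], we use inequalities to synchronise choices.

**Tracks.** A *track* is a path
$$p_w\to\dots\to p_1\to p_0\to q_0\to q_1\to\dots\to q_w$$
together with a *return arc* $q_wp_w$ of weight $2w$. The arc $p_0q_0$ has weight $0$, and the other arcs of the path have the interval $[-2,0]$. Traversing the track from $p_{w-\beta}$ to $q_\beta$ will represent the value $\beta$.

For each constraint, on variables $x$ and $x'$, create four tracks. They are meant to carry the values $x$, $w-x$, $x'$ and $w-x'$, in this order. Each occurrence of a variable thus has a *positive* track followed by a *negative* track. Arrange all $4k$ tracks in a cyclic order, constraint after constraint.

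**Connectors.** For two consecutive tracks, a pair of values $(\beta,\beta')$ is *allowed* in the following cases:

- the tracks belong to the same occurrence, and $\beta'=w-\beta$;
- they are the second and third tracks of a constraint, and $(w-\beta,\beta')$ satisfies this constraint;
- the first one is the fourth track of a constraint.

For each allowed pair, add a *connector* from $q_\beta$ in the first track to $p_\alpha$ in the second, where $\alpha=w-\beta'$. Its weight is $(w+\beta)+\alpha$. Subtract a bonus of $1/4$ from the connectors that go from the last track to the first.

**Gadgets.** For each variable, order its occurrences cyclically. Pair the positive track of each occurrence with the negative track of the next one. In each pair, add a *link* of weight $w+\frac12$ from $q_w$ of each track to $p_0$ of the other. A pair of tracks with its two links is a *gadget*. There are $2k$ gadgets.

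A gadget contains three cycles: the cycles $C_1$ and $C_2$ of its two tracks, and the cycle $D$ through its two links. It therefore has five circulations, namely $\varnothing$, $C_1$, $C_2$, $C_1\cup C_2$ and $D$. Call a circulation of the whole graph *internal* if it uses no connector. There are $25^k$ internal circulations.

**Lemma 9.** *The 2-CSP instance is satisfiable if and only if some non-dominated circulation is not internal.*

*Proof.* Each $p_j$ has one outgoing arc, and each $q_j$ has one incoming arc. So a circulation consists of vertex-disjoint cycles. It meets the path of a track either in nothing or in one subpath, from some $p_\alpha$ to some $q_\beta$.

Let $Z$ be a non-dominated circulation, and let $R=R_Z$. Define the *share* of a gadget as the weight of its arcs in $Z$, plus $\alpha$ for each connector of $Z$ entering it at $p_\alpha$, plus $w+\beta$ for each connector of $Z$ leaving it at $q_\beta$. Its *excess* is its share minus the minimum weight under $R$ of its five circulations.

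The circulation $Z$ receives the bonus at most once, and it is at least as good under $R$ as every internal circulation. Hence
$$\text{the sum of the excesses is at most }1/4. \tag{3}$$
We examine a gadget according to the number of its links in $Z$.

*Two links.* Then $Z$ meets the gadget in $D$, and the excess is non-negative.

*One link,* say from track 1 to track 2. Neither return arc can be used. So $Z$ enters track 1 by a connector at some $p_\alpha$, runs to $q_w$, takes the link, and leaves track 2 by a connector at some $q_\beta$. The share is
$$\alpha-2\alpha-2w+\big(w+\tfrac12\big)-2\beta+(w+\beta)=\tfrac12-\alpha-\beta.$$
This is the average of $R(C_1)=-2\alpha$ and $R(D)=1-2\beta$. These two integers have different parities, so the excess is at least $1/2$.

*No link.* Each track $j$ is unused, or is used as the cycle $C_j$, or is *crossed*, meaning that it is entered at some $p_\alpha$ and left at some $q_\beta$ by connectors. In the first two cases, it contributes $\min\{0,R(C_j)\}$ to the share. In the third case, it contributes
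$$w-\alpha-\beta=\tfrac12R(C_j)=\min\{0,R(C_j)\}+|w-\alpha-\beta|.$$
So the excess is non-negative, and it is at least $1$ unless each crossed track has $\alpha+\beta=w$. Suppose that both tracks are crossed in this way, with values $\beta_1$ and $\beta_2$. The share is then $0$, while $R(D)=2w+1-2\beta_1-2\beta_2$. So the excess is at least $1$ unless $\beta_1+\beta_2\le w$.

All excesses are non-negative, so (3) has three consequences. No gadget uses exactly one link. Every crossed track has $\alpha+\beta=w$. The values of two crossed tracks of the same gadget have sum at most $w$.

Suppose now that $Z$ uses a connector. The track entered by this connector is crossed, hence so is the next track, and so on. Thus every track is crossed, and consecutive values form allowed pairs. Let $x_1,\dots,x_h$ be the values on the positive tracks of a variable. The gadgets give $x_j+(w-x_{j+1})\le w$ for all $j$ modulo $h$, so these values are equal. The common values satisfy all the constraints.

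Conversely, a satisfying assignment defines a cycle $Z$ that crosses every track with its intended value. We have $R_Z(Z)=-1/4$. In every gadget, $R_Z(C_1)=R_Z(C_2)=0$ and $R_Z(D)=1$. A circulation that is optimal under $R_Z$ is therefore not internal, and it is non-dominated by Lemma 1. □

**Theorem 4.** *Let $f$ and $h$ be computable non-decreasing functions, with $h(N)=o(\log N/\log\log N)$.*

*(a) Unless FPT = W[1], the non-dominated assignments cannot be enumerated in time $f(N)\,|I|^{O(1)}$.*

*(b) Under ETH, they cannot be enumerated in time $f(N)\,|I|^{h(N)}$.*

*Both statements hold even if all interval bounds are non-negative integers of value $O(n)$.*

*Proof.* Start from the graph above. Replace each vertex $v$ by two vertices $v^+$ and $v^-$, joined by an edge of weight $0$. Replace each arc $uv$ by an edge $u^+v^-$ with the same interval. The perfect matchings of this bipartite graph correspond to the sets of vertex-disjoint cycles, that is, to the circulations, and weights are preserved. Add $2$ to every weight and multiply by $4$. This preserves dominance and gives bounds of the required form. The size of the instance is polynomial in $k$ and $w$.

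Run the supposed algorithm for the time that it is allowed when $N=25^k$. If it has not stopped, then $N>25^k$, and the 2-CSP instance is satisfiable by Lemma 9. If it has stopped, Lemma 9 lets us read the answer from its output.

In case (a), this is an FPT algorithm for 2-CSP. In case (b), we have $h(25^k)=o(k/\log k)$, which contradicts Theorem 3. □

### 5.2 Cuts, general matchings and larger capacities

We finally show that Theorem 2 extends to none of three neighbouring problems. In part (c), a solution is an integer flow vector, and its weight is its scalar product with the realization. That part adapts the idea behind the hardness of finding negative cycles in mixed graphs [2] (see also [11]). Hladík [7] proved a related hardness result for necessary optimality in degenerate linear programs.

**Theorem 5.** *Unless P = NP, none of the following can be decided in polynomial time:*

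*(a) whether an undirected graph with non-negative weights has more than two non-dominated $s$–$t$ cuts;*

*(b) whether a graph has more than two non-dominated perfect matchings;*

*(c) whether a network with capacities in $\{1,2\}$ has more than one non-dominated integer flow.*

*In particular, none of the three enumeration problems is output-polynomial unless P = NP.*

*Proof.* (a) It is NP-hard to compute the isoperimetric number of a multigraph on a vertex set $V$ [15]. This number is the minimum of $|\delta(S)|/\min\{|S|,|V\setminus S|\}$ over $\varnothing\ne S\subsetneq V$, where $\delta(S)$ is the set of edges leaving $S$. It has polynomially many possible values, so it suffices to test whether it is at most a given rational $a\ge0$.

Give every edge weight $1$. Add vertices $s$ and $t$. For each $v\in V$, add an edge $sv$ of weight $a$ and an edge $vt$ with the interval $[0,2a]$. The cut $X_S$ with source side $\{s\}\cup S$ has weight
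$$|\delta(S)|+a|V\setminus S|+\sum_{v\in S}R(vt).$$
The cut $X_\varnothing$ is optimal under $\overline\omega$, and $X_V$ is optimal under $\underline\omega$. Moreover, $X_\varnothing$ dominates $X_S$ if and only if $|\delta(S)|>a|S|$, and $X_V$ dominates $X_S$ if and only if $|\delta(S)|>a|V\setminus S|$.

By Lemma 1, there is a third non-dominated cut if and only if some other cut is dominated by neither of these two. This holds exactly when the isoperimetric number is at most $a$.

(b) We reduce from Partition [12]. Given positive integers $a_0,\dots,a_r$ with sum $\sigma$, it asks whether some subset has sum $\sigma/2$.

Start from two vertices joined by three parallel edges, coloured 1, 2 and 3. Repeat $r$ times the following operation. Replace a vertex by a triangle, attach its three former edges to different corners, and give each side of the triangle the colour of the edge at the opposite corner. Call the three former edges the *outer* edges of this operation. The colour classes $M_1,M_2,M_3$ of the final graph are perfect matchings with $r+1$ edges.

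Let $\varphi(e)$ be the number of operations in which $e$ was outer. The outer edges of an operation form the boundary of an odd set of vertices in the final graph. So every perfect matching $M$ has $\varphi(M)\ge r$, and equality holds for the colour classes. Conversely, if equality holds, then $M$ has exactly one outer edge of each operation. Contracting the triangles in reverse order then shows that $M$ is a colour class.

For $0\le j\le r$, choose an end of the $j$-th edge of $M_3$, and replace it by a path $x_jz_jy_j$. Attach its edge of colour 1 to $x_j$, its edge of colour 2 to $y_j$, and one copy of its edge of colour 3 to each of $x_j$ and $y_j$. Give $x_jz_j$ the interval $[-a_j,a_j]$, and give $z_jy_j$ weight $0$. Give every other edge $e$ weight $2\sigma\varphi(e)$. Finally, add $\sigma/2$ to both copies of one edge of $M_3$.

Every perfect matching of the new graph projects to a perfect matching of the old one. Write $R_j=R(x_jz_j)$. The matchings that project to colour classes are:

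- one matching $X_1$ over $M_1$, of weight $2\sigma r$;
- one matching $X_2$ over $M_2$, of weight $2\sigma r+\sum_jR_j$;
- for each $S\subseteq\{0,\dots,r\}$, one matching $Z_S$ over $M_3$, of weight $2\sigma r+\sigma/2+\sum_{j\in S}R_j$.

Every other perfect matching weighs at least $2\sigma(r+1)-\sigma$, so it is dominated by $X_1$. The matching $X_1$ is optimal under $\overline\omega$, and $X_2$ is optimal under $\underline\omega$. Finally, $Z_S$ is dominated by neither of them if and only if $\sum_{j\in S}a_j\ge\sigma/2$ and $\sum_{j\notin S}a_j\ge\sigma/2$. By Lemma 1, a third non-dominated matching exists if and only if the Partition instance has a solution.

(c) It is NP-complete to decide whether an acyclic directed graph has an $s$–$t$ path containing at most one vertex from each of several given pairs [6]. We may assume that $s$ and $t$ are in no pair. Replacing each vertex by a path with one arc for every pair that contains it, we may assume instead that the pairs consist of arcs and are pairwise disjoint.

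Replace each pair $\{ab,a'b'\}$ by two new vertices $p$ and $q$ with supplies $1$ and $-1$, four arcs $ap$, $qb$, $a'q$ and $pb'$ of weight $1$, and an arc $pq$ with capacity $2$ and the interval $[-2,2]$. Give the unpaired arcs weight $0$, and add an arc $ts$ of weight $-1$. All other capacities are $1$, and all other supplies are $0$.

Let $Y$ send one unit along each arc $pq$. Any other flow differs from $Y$ by a non-empty sum of cycles, which may traverse each arc $pq$ in either direction. A visit of such a cycle to $\{p,q\}$ costs $2$ if it does not traverse $pq$. Otherwise, the visit imitates $ab$ or $a'b'$, and its least possible cost is $0$.

So a cycle of non-positive weight has only visits of the second kind. By acyclicity it contains $ts$, and it gives an $s$–$t$ path with at most one arc from each pair. If no such path exists, then $Y$ dominates every other flow. If such a path exists, it gives a cycle of weight $-1$ under a suitable realization, so a flow other than $Y$ is non-dominated.

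It remains to ensure that $Y$ is non-dominated in the second case. We may assume that every $s$–$t$ path uses a paired arc, since otherwise the answer is clearly positive. Then $Y$ is optimal when all arcs $pq$ have weight $0$.

For the last assertion, an output-polynomial algorithm would decide each question if it were stopped after the time that it is allowed when $N=2$. □

## 6 Conclusions

The classical network problems have three different behaviours under imprecise weights. Non-dominated spanning trees, and non-dominated paths with non-negative weights, can be listed in polynomial time per solution. Assignments and unit-capacity flows can be listed in output-quasi-polynomial time, but not in output-polynomial time unless FPT = W[1]. Cuts, general matchings and flows with capacity two are already hard when one only asks for a second or third solution.

Several questions remain. The factor $\log\log N$ between Theorems 2 and 4 comes from Theorem 3, and it would disappear if the factor $\log k$ were removed from that theorem. Our reduction for general matchings uses large weights, so the case of small weights is open. Finally, we do not know the complexity of the problem for arborescences or, more generally, for common bases of two matroids.
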